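\documentclass[onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{The Power Cost of Forgoing Time Sharing in Gaussian Multiple Access Channels with a One-Bit Quantizer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The capacity region of a $K$-transmitter Gaussian multiple access channel (MAC) with average power constraints and a zero-threshold one-bit quantizer is described by means of a time-sharing random variable $U$. The power that this variable saves is studied. It is proved that every rate tuple in the capacity region is achievable without $U$, by binary inputs, if the power $P_j$ of each transmitter is raised to $(4\ln 2)P_j+cR_j$, where $R_j$ is its rate and $c$ is an absolute constant. No factor smaller than $4\ln 2$ (4.43 dB) works for all $K$. When $U$ is restricted to $L$ values, the effective signal-to-noise ratio for the sum rate is determined up to an absolute constant plus the $L$th largest power: the $L$ strongest transmitters contribute their full powers, and the other powers are divided by $4\ln 2$. Finally, for each fixed $K$ and fixed power ratios, the exact high-power penalty for the sum rate without $U$ is derived. It is largest for equal powers, where it equals $1/K+4(K-1)(1-2^{-1/K})$.
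\end{abstract}

\begin{IEEEkeywords}
Gaussian multiple access channel, one-bit quantizer, time sharing, auxiliary random variable.
\end{IEEEkeywords}

\section{Introduction}
A one-bit analog-to-digital converter (ADC) makes a receiver cheap and energy efficient, but it can move part of the burden to the transmitters. In a real Gaussian channel followed by a zero-threshold one-bit ADC, antipodal signaling achieves the capacity \cite{SDM}. It keeps the signal far from the threshold and makes its sign unbiased. The sum of several independent signals cannot do this as efficiently, since they partly cancel. The transmitters can avoid the cancellation by taking turns, but then they need a common schedule. In contrast, the whole capacity region of the unquantized Gaussian multiple access channel (MAC) is achieved by one product distribution, with no schedule \cite{EK}.

The two-transmitter Gaussian MAC with a one-bit ADC was studied by Rassouli, Varasteh and G\"und\"uz in \cite{RVG}. They describe its capacity region with an auxiliary time-sharing random variable $U$, show that $|\mathcal U|\le5$ is sufficient, and bound the number of mass points of the inputs. In \cite[Remark 2]{RVG}, they show that a convex hull operation cannot replace $U$ in general. Their example modifies the channel, by imposing ternary alphabets and zero means, and it does not quantify the loss in rate or power. In the journal version \cite{RVG2}, time division with power control is conjectured to achieve the sum capacity. MACs with one-bit ADCs have since been studied under Rayleigh fading in \cite{Ranjbar}, and with multiple antennas and analog processing in \cite{Khalili}, where time sharing is used at high signal-to-noise ratio (SNR). For discrete memoryless MACs, the region with neither $U$ nor a convex hull is the capacity region in the absence of frame synchronization \cite{Poltyrev}, \cite{HH}.

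To our knowledge, it has not been asked how much power $U$ saves in this channel, or how the saving depends on the cardinality of $U$. We study these questions for any number $K$ of transmitters. We show that removing $U$ costs each transmitter at most a factor $4\ln2$ in power, plus a bounded energy per bit. This holds at every point of the capacity region and at all powers, and $4\ln 2$ is the smallest factor that works for all $K$. For the sum rate, each additional value of $U$ essentially exempts one more transmitter from this factor. We also find the exact high-power penalty for the sum rate when $K$ is fixed. In the channel of \cite{RVG} with equal powers, it is $\frac92-2\sqrt2$, or 2.23 dB. The conjecture of \cite{RVG2} is neither used nor settled here.

Our scheme turns the channel into a noisy OR channel. It is known that independent sparse inputs achieve the capacity region of the noiseless OR MAC (see, e.g., \cite{ZH}). What is new is the comparison with arbitrary real-valued inputs. The optimality of $4\ln2$ rests on a variance inequality for sums of independent random variables that avoid an interval. It is related to the Friedgut--Kalai--Naor theorem \cite{FKN} and its extensions \cite{JOW}, \cite{RS}, by which a balanced sum that is close to $\pm1$ is dominated by one summand. Here the sum only has to stay outside $(-1,1)$, and we find how much variance it needs when no summand dominates.

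Section \ref{model} gives the system model, and Section \ref{main} states the three theorems. They are proved in Sections \ref{pf1}, \ref{pf2} and \ref{pf3}. Section \ref{con} contains concluding remarks.

\textbf{Notations.} Rates are in bits, $H_b$ is the binary entropy function, and $Q$ is the standard Gaussian tail function. We write $[1:K]=\{1,\dots,K\}$ and $x^+=\max\{x,0\}$. For a vector $\mathbf x$ and $A\subseteq[1:K]$, let $x(A)=\sum_{j\in A}x_j$ and $x_\Sigma=x([1:K])$. Also, $X_A=(X_j)_{j\in A}$ and $\mathbf X=X_{[1:K]}$. For an event $\mathcal F$, $\E[X;\mathcal F]=\E[X\mathbf 1_{\mathcal F}]$. The letter $c$ denotes a positive absolute constant, which may change from line to line. Throughout,
\begin{equation*}
\gamma\triangleq4\ln2=2.7725\ldots
\end{equation*}

\section{System model and preliminaries}\label{model}
We consider the memoryless MAC
\begin{equation*}
Y=\Gamma(S+Z),\qquad S=X_1+\dots+X_K,
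\end{equation*}
where $Z\sim\mathcal N(0,1)$ is independent of the inputs, and $\Gamma(x)$ equals $1$ for $x\ge0$ and $0$ otherwise. Transmitter $j$ has average power constraint $P_j>0$.

For $L\ge1$, let $\mathscr C_L(\mathbf P)$ be the set of non-negative rate tuples $\mathbf R$ that satisfy
\begin{equation}\label{region}
R(A)\le I(X_A;Y|X_{A^c},U),\qquad\forall A\subseteq[1:K],
\end{equation}
for some $U$ with $|\mathcal U|\le L$ and some inputs that are conditionally independent given $U$, with $\E[X_j^2]\le P_j$. The capacity region $\mathscr C(\mathbf P)$ is the closure of $\bigcup_L\mathscr C_L(\mathbf P)$ (see \cite[Ch. 4]{EK} and \cite[Proposition 1]{RVG}). The region without time sharing is $\mathscr C_1(\mathbf P)$. For $K=2$, its convex closure is the region $\mathscr R_1$ of \cite[Remark 2]{RVG}.

Let
\begin{equation*}
G(t)\triangleq H_b(Q(\sqrt t)),\qquad C(t)\triangleq1-G(t),\qquad t\ge0.
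\end{equation*}
The increasing function $C(t)$ is the single-user capacity at power $t$ \cite{SDM}. We measure the sum rate by the \textit{effective SNR}
\begin{equation*}
T_L(\mathbf P)\triangleq C^{-1}\Big(\sup_{\mathbf R\in\mathscr C_L(\mathbf P)}R_\Sigma\Big)=C^{-1}\big(\sup I(\mathbf X;Y|U)\big),
\end{equation*}
where the last supremum is over the distributions allowed in $\mathscr C_L(\mathbf P)$. In time division, transmitter $j$ sends $\pm\sqrt{P_\Sigma}$ alone for a fraction $P_j/P_\Sigma$ of the time. Hence,
\begin{equation}\label{td}
T_L(\mathbf P)\ge P_\Sigma\quad\mbox{for }L\ge K.
\end{equation}

\textbf{Lemma 1.} There is an absolute constant $c_0$ such that, for $0\le t\le t'$,
\begin{align}
e^{(t'-t)/4}G(t')&\le c_0G(t),\label{G1}\\
t&\le c_0\ln(1/G(t)).\label{G2}
\end{align}
\begin{proof}
See Appendix \ref{appG}.
\end{proof}

The rates of our scheme are described by the functions
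\begin{equation*}
g_\beta(s)\triangleq2^{s-1}\left[H_b\big(\beta+(1-2\beta)2^{-s}\big)-H_b(\beta)\right],\qquad s\in[0,1],\ \beta\in[0,\tfrac12).
\end{equation*}
We write $g=g_0$.

\textbf{Lemma 2.} The function $g_\beta$ is concave, and it increases strictly from $g_\beta(0)=0$ to $g_\beta(1)=1-H_b(\beta)$. Moreover, for $s\in(0,1]$ and $p\in[0,1]$,
\begin{align}
g_\beta(s)&\ge g(s)-H_b(\beta),\qquad g'(s)\ge\ln2,\label{g1}\\
g(s)&\ge s\big(1+0.3\ln(1/s)\big),\label{g2}\\
H_b(p)&\le g\big(4p(1-p)\big).\label{g3}
\end{align}
\begin{proof}
See Appendix \ref{appg}.
\end{proof}

\section{Main results}\label{main}
We call $X_1,\dots,X_K$ \textit{on-off inputs with margin} $a>0$ if
\begin{equation*}
X_j=a(2B_j-s_j),\qquad \sum_js_j=1,\qquad\prod_j(1-p_j)=\frac12,
\end{equation*}
where the $s_j$ are real numbers and the $B_j\sim\mbox{Bern}(p_j)$ are independent. Then $S=-a$ when all $B_j$ are zero, which has probability $\frac12$, and $S\ge a$ otherwise. The powers are given by
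\begin{equation}\label{power}
\E[X_j^2]/a^2=s_j^2+4p_j(1-s_j)=4p_j(1-p_j)+(s_j-2p_j)^2.
\end{equation}
We call these inputs \textit{matched} if $s_j\ge0$ and $p_j=1-2^{-s_j}$ for all $j$. In that case $\E[X_j^2]=a^2f(s_j)$, where
\begin{equation*}
f(s)\triangleq s^2+4(1-s)(1-2^{-s}).
\end{equation*}

\textbf{Proposition 1.} On-off inputs with margin $a$ satisfy $I(\mathbf X;Y)\ge C(a^2)$. If they are matched, then
\begin{equation}\label{inner}
I(X_A;Y|X_{A^c})\ge g_{Q(a)}(s(A)),\qquad\forall A\subseteq[1:K].
\end{equation}
Also, $f$ is a concave increasing bijection of $[0,1]$, and $f(s)\le\gamma s$.
\begin{proof}
Let $\beta=Q(a)$, $q=\prod_{j\in A}(1-p_j)$ and $B=\max_{j\in A}B_j$. We may assume $q<1$. With probability $\frac1{2q}$, $B_j=0$ for all $j\notin A$. On this event, the probability of $Y=1$ is $\beta$ given $B=0$, and at least $1-\beta$ given $B=1$. If $Y$ is replaced by an independent $\mbox{Bern}(\beta)$ variable with a suitable probability, the channel from $B$ becomes binary symmetric with crossover probability $\beta$. By data processing,
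\begin{equation*}
I(X_A;Y|X_{A^c})\ge\frac1{2q}\left[H_b\big(\beta+(1-2\beta)q\big)-H_b(\beta)\right].
\end{equation*}
For $A=[1:K]$ we have $q=\frac12$, and for matched inputs $q=2^{-s(A)}$. This gives both bounds. The claims on $f$ follow from $f(0)=0$, $f(1)=1$, $f'(0)=\gamma$, $f'(1)=0$ and
\begin{equation*}
f''(s)=2-2^{-s}\big(8\ln2+4(1-s)\ln^22\big)\le2-\gamma<0.\qedhere
\end{equation*}
\end{proof}

The first theorem concerns the entire capacity region.

\textbf{Theorem 1.} There is an absolute constant $c$ such that, for every $K$ and every $\mathbf P$,
\begin{equation}\label{th1}
\mathbf R\in\mathscr C(\mathbf P)\quad\Longrightarrow\quad\mathbf R\in\mathscr C_1(\gamma\mathbf P+c\mathbf R).
\end{equation}
For $\mathbf R\ne\mathbf 0$, matched on-off inputs suffice. If $\gamma$ is replaced by a smaller number, no constant $c$ makes (\ref{th1}) true for all $K$ and $\mathbf P$, even with $\mathscr C_1$ replaced by its convex closure.
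\begin{proof}
See Section \ref{pf1}.
\end{proof}

\textbf{Remark 1.} In (\ref{th1}), the energy per bit $P_j/R_j$ of each transmitter with positive rate becomes $\gamma P_j/R_j+c$. Since $R_\Sigma\le1$, the additive terms amount to a total power of at most $c$, however large $K$ is. Since $R_j\le\frac12\log_2(1+P_j)\le P_j$, we also have $\mathscr C(\mathbf P)\subseteq\mathscr C_1((\gamma+c)\mathbf P)$.

The second theorem gives the dependence of the sum rate on the cardinality of $U$.

\textbf{Theorem 2.} Let $P_1\ge\dots\ge P_K$, and define
\begin{equation*}
D_L\triangleq\sum_{j\le L}P_j+\frac1\gamma\sum_{j>L}P_j,\qquad L\ge0,
\end{equation*}
where the sums are over $j\in[1:K]$. There is an absolute constant $c$ such that, for all $K$, $\mathbf P$ and $L\ge1$,
\begin{equation}\label{th2}
D_{L-1}\le T_L(\mathbf P)\le D_L+c.
\end{equation}
\begin{proof}
See Section \ref{pf2}.
\end{proof}

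\textbf{Remark 2.} By (\ref{td}) and (\ref{th2}), the sum capacity lies between $C(P_\Sigma)$ and $C(P_\Sigma+c)$. If $L<K$, then $T_L\le P_\Sigma-(1-\frac1\gamma)P_K+c$. Therefore, once all the powers exceed an absolute constant, the sum capacity requires $|\mathcal U|\ge K$. In particular, at such powers $U$ is necessary in the unmodified channel of \cite{RVG}. If a total power $P$ is split equally, $K\to\infty$ and $L/K\to\lambda\in[0,1]$, then every limit point of $T_L$ is within $c$ of $\big(\lambda+\frac{1-\lambda}\gamma\big)P$.

For $L=1$ and fixed $K$, the third theorem gives the exact slope at high power.

\textbf{Theorem 3.} Fix $K\ge2$ and $\mathbf P$. Let $\alpha(\mathbf P)$ be the supremum of the margins of the on-off inputs that satisfy $\E[X_j^2]\le P_j$ for all $j$. Then
\begin{equation}\label{th3}
\lim_{t\to\infty}\frac{T_1(t\mathbf P)}t=\alpha(\mathbf P)^2\ge\frac{P_\Sigma}{\gamma_K},\qquad
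\gamma_K\triangleq\frac1K+4(K-1)\big(1-2^{-1/K}\big),
\end{equation}
with equality when $P_1=\dots=P_K$.
\begin{proof}
See Section \ref{pf3}.
\end{proof}

With an unrestricted $U$, the corresponding limit is $P_\Sigma$ by Remark 2. Hence, $\gamma_K$ is the worst-case high-power penalty for the sum rate of $K$ transmitters. Since $\gamma_K=Kf(1/K)$, it increases from $\gamma_2=\frac92-2\sqrt2$ to $\gamma$.

\section{Proof of Theorem 1}\label{pf1}
We first bound from below the power of every set of transmitters. We then show that these bounds allow a choice of matched on-off inputs. The case $\mathbf R=\mathbf 0$ is trivial.

\textbf{Proposition 2.} Let $\mathbf R\in\mathscr C(\mathbf P)$ be nonzero. Then $R_\Sigma=C(a^2)$ for some $a\in(0,\infty)$, and
\begin{equation}\label{outer}
a^2g^{-1}(R(A))\le P(A)+cR(A),\qquad\forall A\subseteq[1:K].
\end{equation}
\begin{proof}
Assume first that $\mathbf R$ satisfies (\ref{region}) for some admissible $(U,\mathbf X)$. Then $R_\Sigma\le1-H(Y|\mathbf X,U)=1-\E[G(S^2)]<1$. Hence, $a$ is well defined and
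\begin{equation}\label{noise}
\E[G(S^2)]\le G(a^2).
\end{equation}
Let $\xi\triangleq a\big(a-(2Y-1)S\big)$. We claim that
\begin{equation}\label{mgf}
\E[e^{\xi/8}]\le c_1\triangleq2+2c_0.
\end{equation}
If $Y=\Gamma(S)$, then $\xi=a(a-|S|)\le(a^2-S^2)^+$, and (\ref{G1}) gives $e^{\xi/8}\le1+c_0G(S^2)/G(a^2)$. Given $S$, the event $Y\ne\Gamma(S)$ has probability $Q(|S|)$, and on this event $\xi=a(a+|S|)\le2\max\{a^2,S^2\}$. Its contribution to $\E[e^{\xi/8}|S]$ is at most
\begin{equation*}
Q(|S|)\big(e^{a^2/4}+e^{S^2/4}\big)\le c_0\frac{G(S^2)}{G(a^2)}+1,
\end{equation*}
where we used $Q(|S|)\le G(S^2)$, (\ref{G1}) with $t=0$, and $Q(|S|)\le e^{-S^2/2}$. Now (\ref{mgf}) follows from (\ref{noise}).

Fix $A$ with $R(A)>0$, and let $W=(U,X_{A^c})$. Let $(S',Y',\xi')$ be a conditionally independent copy of $(S,Y,\xi)$ given $W$. Let $p_W=\Pr\{Y=1|W\}$ and
\begin{equation*}
v\triangleq\E[4p_W(1-p_W)]=2\Pr\{Y\ne Y'\}\in(0,1].
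\end{equation*}
From (\ref{g3}) and the concavity of $g$,
\begin{equation}\label{Rv}
R(A)\le H(Y|W)=\E[H_b(p_W)]\le g(v).
\end{equation}
When $Y\ne Y'$, we have $(2Y-1)(S-S')=2a-(\xi+\xi')/a$, and so $(S-S')^2\ge4a^2-4(\xi+\xi')$. Therefore,
\begin{align}
P(A)&\ge\tfrac12\E[(S-S')^2]\label{o1}\\
&\ge v\big(a^2-2\E[\xi|Y\ne Y']\big)\nonumber\\
&\ge v\big(a^2-16\ln(2c_1/v)\big),\label{o2}
\end{align}
where (\ref{o1}) holds because $\mbox{Var}(S|W)=\sum_{j\in A}\mbox{Var}(X_j|U)$; and (\ref{o2}) is Jensen's inequality together with $\E[e^{\xi/8}|Y\ne Y']\le2c_1/v$, which follows from (\ref{mgf}).

Let $s=g^{-1}(R(A))$, so that $s\le v$ by (\ref{Rv}). The expression in (\ref{o2}) is increasing in $v$ wherever it is positive, and $P(A)\ge0$. Hence, (\ref{o2}) remains valid with $s$ in place of $v$. By (\ref{g2}), $16s\ln(2c_1/s)\le c\,g(s)=cR(A)$, which proves (\ref{outer}).

Finally, (\ref{outer}) with $A=[1:K]$ bounds $a$ in terms of $P_\Sigma$. Thus, the statement extends by continuity to the closure $\mathscr C(\mathbf P)$.
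\end{proof}

The next lemma allows us to replace $g$ by its noisy version.

\textbf{Lemma 3.} For $a>0$, $\beta=Q(a)$ and $0\le\rho\le C(a^2)$,
\begin{equation*}
a^2g_\beta^{-1}(\rho)\le a^2g^{-1}(\rho)+c\rho.
\end{equation*}
\begin{proof}
Let $\epsilon=H_b(\beta)=G(a^2)$, $s=g_\beta^{-1}(\rho)$ and $m=\min\{s,\epsilon\}$. By (\ref{g1}), $g(s)\le\rho+\epsilon$ and $g'\ge\frac12$, so $s\le g^{-1}(\rho)+2\epsilon$. Since also $s\le2s$, we get $s\le g^{-1}(\rho)+2m$. Furthermore,
\begin{equation*}
\rho\ge g_\beta(m)\ge m\frac{g_\beta(\epsilon)}\epsilon\ge0.3\,m\ln\frac1\epsilon\ge\frac{0.3}{c_0}ma^2,
\end{equation*}
where the steps use, in order, monotonicity, concavity, (\ref{g1}) with (\ref{g2}), and (\ref{G2}). Hence, $2ma^2\le c\rho$.
\end{proof}

Let $\mathbf R$ and $a$ be as in Proposition 2, and let $\beta=Q(a)$. Define $\Psi(A)\triangleq g_\beta^{-1}(R(A))$. By Proposition 2 and Lemma 3, the vector $\mathbf y=(\mathbf P+c\mathbf R)/a^2$ satisfies $y(A)\ge\Psi(A)$ for all $A$. Since $g_\beta^{-1}$ is convex, $\Psi$ is supermodular, with $\Psi(\emptyset)=0$ and $\Psi([1:K])=1$.

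We now use a standard property of contra-polymatroids (see, e.g., \cite{TH}). Among the vectors $\mathbf s\le\mathbf y$ with $s(A)\ge\Psi(A)$ for all $A$, choose one that minimizes $s_\Sigma$. Its entries are non-negative. Every index lies in a set $A$ with $s(A)=\Psi(A)$, for otherwise its entry could be lowered. By supermodularity, a union of such sets is again such a set. Hence, $s_\Sigma=1$.

Take the matched on-off inputs with this $\mathbf s$ and margin $a$. By Proposition 1,
\begin{equation*}
I(X_A;Y|X_{A^c})\ge g_\beta(s(A))\ge R(A),\qquad\E[X_j^2]\le\gamma a^2s_j\le\gamma P_j+\gamma cR_j.
\end{equation*}
This proves (\ref{th1}).

For the optimality of $\gamma$ we use Theorem 2, whose proof does not depend on Theorem 1. Let $P_j=P/K$. Time division achieves $R_j=C(P)/K$. If this tuple is in the convex closure of $\mathscr C_1(\gamma'\mathbf P+c'\mathbf R)$, then (\ref{th2}) gives
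\begin{equation*}
P\le T_1(\gamma'\mathbf P+c'\mathbf R)\le(\gamma'P+c')\Big(\frac1K+\frac1\gamma\Big)+c.
\end{equation*}
When $\gamma'<\gamma$, this fails for large $K$ and $P$.

\section{Proof of Theorem 2}\label{pf2}
We start with the lower bound. For $L>K$ it is (\ref{td}), so assume $L\le K$. Let $a^2=D_{L-1}$ and $P'=\sum_{j\ge L}P_j$. For each $j<L$, let $U=j$ with probability $P_j/a^2$, in which case transmitter $j$ sends $\pm a$ alone. Let $U=L$ with the remaining probability $P'/(\gamma a^2)$. In this case, the transmitters $j\ge L$ use matched on-off inputs with margin $a$ and $s_j=P_j/P'$, and the others are silent. Since $f(s)\le\gamma s$, the power constraints hold. By Proposition 1, $I(\mathbf X;Y|U)\ge C(a^2)$.

For the upper bound, let $\zeta(x)\triangleq(1-|x|)^+$, and for a random variable $S$ define
\begin{equation*}
\eta(S)\triangleq\sqrt{\E[\zeta(S)^2]}+\Big|\Pr\{S\ge0\}-\frac12\Big|.
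\end{equation*}
Thus, $\eta(S)=0$ if and only if $\Pr\{S\ge1\}=\Pr\{S\le-1\}=\frac12$.

\textbf{Proposition 3.} Let $S$ be the sum of independent random variables $X_1,\dots,X_n$ with finite variances $v_1,\dots,v_n$. Let $V=\sum_jv_j$ and $M=\max_jv_j$. Then
\begin{equation}\label{var}
V+(\gamma-1)M\ge\gamma-c\,\eta(S).
\end{equation}

Equality holds for a single unbiased sign. It is also approached, as $n\to\infty$, by matched on-off inputs with margin 1 and $s_j=1/n$.

\begin{proof}
Write $\eta=\eta(S)$ and $d=\gamma-V-(\gamma-1)M$. We may assume $d>0$, which implies $M<1$ and $V<\gamma$. The idea is to resample the summands one at a time. The sign changes with probability about $\frac12$ overall, and a change needs a jump of length about 2. The following lemma shows that such jumps are too rare when $d$ is large. Let $w\triangleq\sqrt{8/2.01}$, which is slightly less than 2.

\textbf{Lemma 4.} If $d>0$, there are intervals $\mathcal I_j$ with $\prod_j\Pr\{X_j\in\mathcal I_j\}\ge\frac1{16}$ and the following property. Let $X_j'$ have the law of $X_j$ conditioned on $\mathcal I_j$, with all $2n$ variables independent. Let $J_j=|X_j-X_j'|$ and $r_j=\frac14\E[J_j^2;J_j\ge w]$. Then $r_j\le\frac12$, and
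\begin{equation}\label{Pi}
\Pi\triangleq\prod_j(1-r_j)\ge\frac12+\frac d8.
\end{equation}
\begin{proof}
See Appendix \ref{appw}.
\end{proof}

For $0\le k\le n$, let $S_k=\sum_{j\le k}X_j+\sum_{j>k}X_j'$. For $k\ge1$, let
\begin{equation*}
\zeta_k=\zeta(S_{k-1})+\zeta(S_k),\qquad e_k=\E[\zeta_k;J_k\ge w].
\end{equation*}
Let $\tilde{\mathbf X}$ be an independent, unconditioned copy of $\mathbf X$. The law of $(\mathbf X,\mathbf X')$ is at most 16 times that of $(\mathbf X,\tilde{\mathbf X})$. Under the latter law, both $(S_{k-1},J_k)$ and $(S_k,J_k)$ are distributed as $(S,|X_k-\tilde X_k|)$. Hence, by Markov's inequality,
\begin{equation}\label{deep}
\Pr\{|S_k|<w/2\mbox{ for some }k\}\le\frac{16(n+1)\eta^2}{(1-w/2)^2}\le c\,n\eta^2.
\end{equation}
Let $N$ be the number of indices $k$ with $|X_k-\tilde X_k|\ge w$. Then $\E[N]\le2V/w^2<1.4$ and $\E[N^2]\le\E[N]+\E[N]^2<4$. The same comparison of laws and the Cauchy--Schwarz inequality give
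\begin{equation}\label{esum}
\sum_ke_k\le32\,\E[\zeta(S)N]\le64\eta.
\end{equation}

Define the events
\begin{equation*}
\mathcal F_k=\{J_k\ge w,\ \Gamma(S_{k-1})\ne\Gamma(S_k)\},\qquad
\mathcal B_k=\big\{\Pr\{\mathcal F_k|X_k,X_k'\}\ge\tfrac14\big\},
\end{equation*}
and let $m_k=\Pr\{\mathcal F_k\setminus\mathcal B_k\}$. The events $\mathcal B_k$ are independent, and $\mathcal B_k\subseteq\{J_k\ge w\}$. On $\mathcal F_k$ we have $J_k=|S_{k-1}|+|S_k|\ge2-\zeta_k$, so that $1-J_k^2/4\le2-J_k\le\zeta_k$. Consequently, on $\mathcal B_k$,
\begin{equation*}
1-J_k^2/4\le4\,\E[\zeta_k\mathbf 1_{\mathcal F_k}|X_k,X_k'],
\end{equation*}
and therefore $\Pr\{\mathcal B_k\}\le\frac14\E[J_k^2;\mathcal B_k]+4e_k$. Also, since $w^2\ge2$,
\begin{equation*}
2m_k\le\tfrac12\Pr\{J_k\ge w,\ \mathcal B_k^c\}\le\tfrac14\E[J_k^2;J_k\ge w,\ \mathcal B_k^c].
\end{equation*}
These two bounds give $\Pr\{\mathcal B_k\}\le r_k-2m_k+4e_k$, with $0\le r_k-2m_k\le\frac12$. It follows that
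\begin{align}
\Pr\{\mbox{no }\mathcal F_k\mbox{ occurs}\}&\ge\prod_k(1-\Pr\{\mathcal B_k\})-\sum_km_k\nonumber\\
&\ge\prod_k(1-r_k+2m_k)-4\sum_ke_k-\sum_km_k\label{h1}\\
&\ge\Pi\Big(1+2\sum_km_k\Big)-4\sum_ke_k-\sum_km_k\nonumber\\
&\ge\Pi-256\eta,\label{h2}
\end{align}
where (\ref{h1}) uses $\prod x_k-\prod y_k\le\sum(x_k-y_k)^+$ for $x_k,y_k\in[0,1]$; and (\ref{h2}) uses $\Pi\ge\frac12$ and (\ref{esum}).

If no $\mathcal F_k$ occurs and $|S_k|\ge w/2$ for all $k$, then $\Gamma(S_0)=\Gamma(S_n)$. Since $S_0$ is independent of $S_n=S$, this has probability at most $\frac12+\eta$. From (\ref{Pi}), (\ref{deep}) and (\ref{h2}), we conclude that
\begin{equation}\label{withn}
d\le c(\eta+n\eta^2).
\end{equation}
Note that (\ref{withn}) also holds, trivially, for any family with $d\le0$.

It remains to remove $n$, for which we may assume $\eta>0$. As long as two summands have total variance at most $\eta$, replace them by their sum. This preserves $S$ and $V$, and it increases $M$ by at most $\eta$ overall. At the end, at most one summand has variance $\eta/2$ or less, so there are at most $1+2\gamma/\eta$ summands. Applying (\ref{withn}) to them, and using $\eta\le\frac32$, proves (\ref{var}).
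\end{proof}

\textbf{Lemma 5.} Let $Y=\Gamma(S+Z)$ and $\Delta=1-I(S;Y)$. For every $a>0$,
\begin{equation*}
a^2\eta(S/a)\le c\sqrt{\Delta/G(a^2)}.
\end{equation*}
\begin{proof}
We have $\Delta=(1-H(Y))+\E[G(S^2)]$, where both terms are non-negative. By (\ref{G1}),
\begin{equation}\label{sq}
(a^2-t)^2G(a^2)\le c\,G(t),\qquad0\le t\le a^2.
\end{equation}
Since $a^2\zeta(S/a)\le(a^2-S^2)^+$, this gives $a^4\E[\zeta(S/a)^2]\le c\Delta/G(a^2)$. By Pinsker's inequality, $|\Pr\{Y=1\}-\frac12|\le\sqrt\Delta$. Also, $\Pr\{Y\ne\Gamma(S)\}=\E[Q(|S|)]\le\Delta\le\sqrt\Delta$. Hence, $|\Pr\{S\ge0\}-\frac12|\le2\sqrt\Delta$. Finally, $a^2\le c/\sqrt{G(a^2)}$ by (\ref{sq}) with $t=0$.
\end{proof}

Now take any admissible $(U,\mathbf X)$ with $|\mathcal U|\le L$ and $I(\mathbf X;Y|U)=C(a^2)>0$. Let $V_u$ and $M_u$ be the sum and the maximum of the variances of the inputs given $U=u$. Let $\Delta_u=1-I(S;Y|U=u)$, so that $\E[\Delta_U]=G(a^2)$. Proposition 3, applied to the variables $X_j/a$ given $U=u$, and Lemma 5 yield
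\begin{equation}\label{slot}
\frac{V_u}\gamma+\Big(1-\frac1\gamma\Big)M_u\ge a^2-c\sqrt{\Delta_u/G(a^2)}.
\end{equation}
We have $\E[V_U]\le P_\Sigma$. For each $u$, choose a transmitter that attains $M_u$, and let $A$ be the set of the chosen transmitters. Then $|A|\le L$, and $\E[M_U]\le P(A)\le\sum_{j\le L}P_j$. Averaging (\ref{slot}) over $U$ and applying Jensen's inequality gives $D_L\ge a^2-c$, which is the upper bound in (\ref{th2}).

\section{Proof of Theorem 3}\label{pf3}
We first show that on-off inputs are exactly optimal when the sum must avoid an interval.

\textbf{Proposition 4.} Let $X_1,\dots,X_K$ be independent, with $\Pr\{S\ge1\}=\Pr\{S\le-1\}=\frac12$. There are on-off inputs with margin 1 whose $j$th power is at most $\E[X_j^2]$ for every $j$.
\begin{proof}
If some $\E[X_j^2]\ge1$, take $s_j=1$, $p_j=\frac12$, and set the other parameters to zero. Otherwise, let $-u_j$ be a point of least modulus in the support of $X_j$, so that $|u_j|<1$. By independence, any sum of support points, one from each input, is in the support of $S$, and so it lies outside $(-1,1)$. After changing the signs of all the inputs if necessary, we have $\tau\triangleq\sum_ju_j\ge1$.

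Consider support points with $x_j<2-u_j$ for all $j$, and replace $-u_j$ by $x_j$ one index at a time. Each step raises the sum by less than 2, so the sum stays at or below $-1$. Hence, $\prod_j\Pr\{X_j<2-u_j\}\le\frac12$, and we can choose
\begin{equation*}
0\le p_j\le\Pr\{X_j\ge2-u_j\}\quad\mbox{with}\quad\prod_j(1-p_j)=\frac12.
\end{equation*}
It remains to choose $\mathbf s$.

Assume $\tau<3$. A support point $x_j\ge2-u_j$, together with the points $-u_k$ for $k\ne j$, gives the sum $x_j+u_j-\tau>-1$. This sum must be at least 1, so $x_j\ge\tau+1-u_j$. Therefore,
\begin{equation*}
\E[X_j^2]\ge(1-p_j)u_j^2+p_j(\tau+1-u_j)^2.
\end{equation*}
Obtain $\mathbf s$ from $\mathbf u$ by shrinking the positive entries toward zero until $s_\Sigma=1$. Then $|s_j|\le|u_j|$ and $0\le u_j-s_j\le\tau-1$, so $0<2-s_j\le\tau+1-u_j$. Thus, the on-off power $(1-p_j)s_j^2+p_j(2-s_j)^2$ is at most $\E[X_j^2]$.

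Assume $\tau\ge3$. We have
\begin{equation*}
\E[X_j^2]\ge(1-p_j)u_j^2+p_j(2-u_j)^2=4p_j(1-p_j)+(u_j-2p_j)^2.
\end{equation*}
The number $\mu=2\sum_jp_j$ lies in $[1,2\ln2]$, so $\theta=(\mu-1)/(\tau-\mu)$ lies in $[0,1]$. Let $s_j=2p_j-\theta(u_j-2p_j)$. Then $s_\Sigma=1$, and the claim follows from (\ref{power}).
\end{proof}

By scaling and Proposition 1, $T_1(t\mathbf P)\ge t\,\alpha(\mathbf P)^2$. For the reverse inequality, let $\kappa=\limsup_{t\to\infty}T_1(t\mathbf P)/t$, which is positive and finite by Theorem 2. Choose $t_n\to\infty$ and independent inputs $X_j^{(n)}$ with powers at most $t_nP_j$, such that the mutual information is $C(a_n^2)$ and $a_n^2/t_n\to\kappa$. By Lemma 5, $\eta(S^{(n)}/a_n)\le c/a_n^2\to0$.

The variables $X_j^{(n)}/a_n$ have bounded second moments. Along a subsequence, they converge weakly to independent variables $X_j$ with $\E[X_j^2]\le P_j/\kappa$. Since $\zeta$ is bounded and continuous, the sum $S$ of the limits satisfies $|S|\ge1$ almost surely. In particular, it has no mass at zero, and so $\Pr\{S\ge0\}=\frac12$. Proposition 4, followed by scaling by $\sqrt\kappa$, gives $\kappa\le\alpha(\mathbf P)^2$. This proves the equality in (\ref{th3}).

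For the inequality in (\ref{th3}), choose $a^2\ge\max_jP_j$ such that the numbers $s_j=f^{-1}(P_j/a^2)$ sum to 1, which is possible by continuity. The matched on-off inputs with these parameters have powers $P_j$. By the concavity of $f$,
\begin{equation*}
P_\Sigma=a^2\sum_jf(s_j)\le a^2Kf(1/K)=a^2\gamma_K\le\alpha(\mathbf P)^2\gamma_K.
\end{equation*}
For equal powers, the reverse inequality follows by scaling from the next lemma.

\textbf{Lemma 6.} For $K\ge2$, on-off inputs with margin 1 satisfy $\max_j\E[X_j^2]\ge f(1/K)$.
\begin{proof}
See Appendix \ref{appe}.
\end{proof}

\section{Conclusion}\label{con}
Over all numbers of transmitters and all points of the capacity region, the time-sharing variable of the one-bit Gaussian MAC is worth a factor $4\ln2$ in power in the worst case, up to a bounded energy per bit. For the sum rate, we have also shown how the saving grows with the cardinality of this variable, and found the exact high-power penalty for each number of transmitters. We have not optimized the additive constants, and those given by our proofs are large. We do not know whether Theorem 1 holds with $c=0$, nor the best factor for the entire region when $K$ is fixed.

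\appendices
\section{Proof of Lemma 1}\label{appG}
As $t\to\infty$, we have $Q(\sqrt t)\sim e^{-t/2}/\sqrt{2\pi t}$, and therefore
\begin{equation*}
G(t)\sim\frac{\sqrt t\,e^{-t/2}}{2\sqrt{2\pi}\ln2}.
\end{equation*}
By continuity, $G(t)e^{t/2}/\sqrt{1+t}$ lies between two positive constants on $[0,\infty)$. With $x=t'-t$, it follows that $G(t')/G(t)\le c\sqrt{1+x}\,e^{-x/2}\le c\,e^{-x/4}$, which is (\ref{G1}). The function $t^{-1}\ln(1/G(t))$ is positive and continuous on $(0,\infty)$. Its limits at $0$ and $\infty$ are $1/(\pi\ln2)$ and $\frac12$, respectively. This gives (\ref{G2}).

\section{Proof of Lemma 2}\label{appg}
Let $\lambda=s\ln2$, $q=e^{-\lambda}$, $y=\beta+(1-2\beta)q$ and $F(q)=H_b(y)-H_b(\beta)$, so that $g_\beta=F(q)/(2q)$. The values at $s=0$ and $s=1$ are immediate. The function
\begin{equation*}
\psi(q)\triangleq-qF''(q)=\frac{(1-2\beta)^2}{\ln2}\cdot\frac qy\cdot\frac1{1-y}
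\end{equation*}
is positive and increasing on $(0,1)$, and $F(q)-qF'(q)=\int_0^q\psi$. Hence,
\begin{equation*}
\frac{dg_\beta}{d\lambda}=\frac1{2q}\int_0^q\psi>0,\qquad
\frac{d^2g_\beta}{d\lambda^2}=\frac1{2q}\Big(\int_0^q\psi-q\psi(q)\Big)\le0.
\end{equation*}
The first part of (\ref{g1}) follows from $H_b(y)\ge H_b(q)$ and $2q\ge1$. The second follows from concavity and $g'(1)=\ln2$.

For (\ref{g2}) and (\ref{g3}), let $x=1-s$ and
\begin{align*}
\varphi_1(s)&\triangleq(\ln2)H_b\Big(\frac{1-\sqrt x}2\Big)=\ln2-\sum_{k\ge1}\frac{x^k}{2k(2k-1)},\\
\varphi_2(s)&\triangleq(\ln2)g(s)=\tfrac12\big[\lambda-(e^\lambda-1)\ln(1-q)\big].
\end{align*}
Inequality (\ref{g3}) states that $\varphi_1\le\varphi_2$. Differentiation gives
\begin{align*}
-s\varphi_1''(s)&=(1-x)\sum_{k\ge0}\frac{k+1}{4k+6}x^k\le\frac14,\\
-s\varphi_2''(s)&=\frac{\ln2}2\cdot\frac\lambda{e^\lambda-1}\cdot(1-q)\sum_{k\ge0}\frac{k+1}{k+2}q^k.
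\end{align*}
If $(b_k)$ is a bounded increasing sequence, then $(1-z)\sum_kb_kz^k$ is increasing on $[0,1)$. Thus, both expressions are decreasing in $s$, and so are their averages
\begin{equation*}
\nu_i(s)\triangleq\frac1s\int_0^s\big(-t\varphi_i''(t)\big)dt=\frac{\varphi_i(s)}s-\varphi_i'(s),\qquad i=1,2.
\end{equation*}
We have $\nu_1\le\frac14$, and
\begin{align*}
\nu_2(\tfrac12)&=\frac{\ln2}2+\Big(\sqrt2-1-\frac{\ln2}{\sqrt2}\Big)\ln(2+\sqrt2)=0.253\ldots,\\
\nu_1(\tfrac12)&=3\ln2-\frac3{\sqrt2}\ln(1+\sqrt2)=0.209\ldots,\\
\nu_2(1)&=(1-\ln2)\ln2=0.212\ldots
\end{align*}
Therefore, $\nu_1\le\frac14<\nu_2$ on $(0,\frac12]$, and $\nu_1<0.21<\nu_2$ on $[\frac12,1]$. Since $\varphi_i(1)=\ln2$,
\begin{equation*}
\frac{\varphi_i(s)}s=\ln2+\int_s^1\frac{\nu_i(t)}t\,dt.
\end{equation*}
This proves (\ref{g3}). It also proves (\ref{g2}), because $\nu_2\ge\nu_2(1)>0.3\ln2$.

\section{Proof of Lemma 4}\label{appw}
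If $X$ has mean zero and variance $v$, then
\begin{equation*}
\int_0^w2\min\{t,w-t\}\Pr\{X\notin(-t,w-t)\}\,dt\le\int_0^w2t\Pr\{|X|\ge t\}\,dt\le v.
\end{equation*}
The weight on the left integrates to $w^2/2$. Hence, for each $j$ there is an open interval $\mathcal I_j$ of length $w$ with
\begin{equation*}
q_j\triangleq\Pr\{X_j\in\mathcal I_j\}\ge1-2v_j/w^2=1-0.5025\,v_j\ge e^{-v_j},
\end{equation*}
where the last step uses $v_j<1$. Thus, $\prod_jq_j\ge e^{-\gamma}=\frac1{16}$.

Let $\tilde X_j$ be an independent copy of $X_j$. Of two points at distance at least $w$, at most one lies in $\mathcal I_j$. By symmetry,
\begin{equation*}
4q_jr_j=\E\big[(X_j-\tilde X_j)^2;|X_j-\tilde X_j|\ge w,\ \tilde X_j\in\mathcal I_j\big]\le\tfrac12\E[(X_j-\tilde X_j)^2]=v_j.
\end{equation*}
Consequently,
\begin{equation}\label{rj}
r_j\le\frac{v_j}{4-2.01v_j},
\end{equation}
which is less than $\frac12$ when $v_j\le0.9$.

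Assume $M\le0.9$. By (\ref{rj}), $-\ln(1-r_j)\le v_j/\Lambda(v_j)$, where
\begin{equation*}
\Lambda(v)\triangleq\frac v{\ln\frac{4-2.01v}{4-3.01v}}=\int_0^1(4-2.01v)^\theta(4-3.01v)^{1-\theta}d\theta.
\end{equation*}
The integral shows that $\Lambda$ is concave, with $\Lambda(0)=4$. The inequality $\Lambda(v)\ln2\ge\gamma-(\gamma-1)v$ is an equality at $v=0$. At $v=0.9$, its left side exceeds $1.179$ and its right side is below $1.178$. Hence, it holds on $[0,0.9]$, and $\Lambda(v_j)\ln2\ge\gamma-(\gamma-1)M=V+d$. Since $V+d\le\gamma$,
\begin{equation*}
-\ln\Pi\le\frac{V\ln2}{V+d}\le\ln2-\frac d4,
\end{equation*}
which implies (\ref{Pi}).

Assume $M>0.9$, with $v_1=M$. Replace $\mathcal I_1$ by $\mathbb R$. This does not decrease $\prod_jq_j$, and it gives $r_1\le M/2$. Let $x=1-M<0.1$. The other variances sum to $\gamma x-d<0.28$, so (\ref{rj}) gives
\begin{equation*}
\sum_{j\ge2}r_j\le\frac{\gamma x-d}{3.4}\le0.82x-\frac d4.
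\end{equation*}
Therefore,
\begin{equation*}
\Pi\ge\frac{1+x}2\Big(1-0.82x+\frac d4\Big)\ge\frac12+\frac d8,
\end{equation*}
because $(1+x)(1-0.82x)\ge1$ for $0\le x\le0.1$.

\section{Proof of Lemma 6}\label{appe}
Let $\sigma=1/K$ and $b=\sqrt{f(\sigma)}$, so that $b^2\le f(\frac12)<0.84$. Suppose that all the powers are less than $b^2$. Since $p_j\le\frac12$, a value $s_j\ge1$ in (\ref{power}) would give a power of at least $(s_j-1)^2+1$. Hence, $s_j<1$. Then (\ref{power}) gives $|s_j|<b$ and
\begin{equation}\label{ell}
-\ln(1-p_j)<\ell(s_j),\qquad\ell(s)\triangleq\ln\frac{4(1-s)}{(2-s)^2-b^2}.
\end{equation}
Note that $\ell(\sigma)=\sigma\ln2$ and $\ell(-b)=0$. We show that on $[-b,b]$, $\ell$ lies below its tangent at $\sigma$. The function
\begin{equation*}
(1-s)^2\ell''(s)=-1+\Big(\frac{1-s}{2-s-b}\Big)^2+\Big(\frac{1-s}{2-s+b}\Big)^2
\end{equation*}
is decreasing, and at $s=0$ it equals $-1+(8+2b^2)/(4-b^2)^2<0$. Thus, for some $s_0\in[-b,0]$, $\ell$ is convex on $[-b,s_0]$ and concave on $[s_0,b]$. It is therefore enough to check that the tangent is non-negative at $-b$.

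The function $2-2^{1-s}-s$ vanishes at $0$ and $1$, and its second derivative is at least $-2\ln^22$ on $[0,1]$. So it is at most $s(1-s)\ln^22$ there. Since $\sigma\le\frac12$,
\begin{equation*}
\ell'(\sigma)=\frac{2-2^{1-\sigma}-\sigma}{2^{1-\sigma}(1-\sigma)}\le\frac{\sigma\ln^22}{\sqrt2}.
\end{equation*}
As $b+\sigma<\frac32$, the value of the tangent at $-b$ is at least $\sigma(\ln2)\big(1-\frac{3\ln2}{2\sqrt2}\big)>0$.

Summing (\ref{ell}) over $j$, and using the tangent bound with $s_\Sigma=K\sigma$, gives $\ln2<K\ell(\sigma)=\ln2$. This is a contradiction.

\begin{thebibliography}{99}
\bibitem{SDM} J. Singh, O. Dabeer, and U. Madhow, ``On the limits of communication with low-precision analog-to-digital conversion at the receiver,'' \emph{IEEE Trans. Commun.}, vol. 57, no. 12, pp. 3629--3639, 2009.
\bibitem{EK} A. El Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge University Press, 2011.
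\bibitem{RVG} B. Rassouli, M. Varasteh, and D. G\"und\"uz, ``Gaussian multiple access channels with one-bit quantizer at the receiver,'' arXiv:1703.02324, 2017.
\bibitem{RVG2} B. Rassouli, M. Varasteh, and D. G\"und\"uz, ``Gaussian multiple access channels with one-bit quantizer at the receiver,'' \emph{Entropy}, vol. 20, no. 9, art. 686, 2018.
\bibitem{Ranjbar} M. Ranjbar, N. H. Tran, M. N. Vu, T. V. Nguyen, and M. C. Gursoy, ``Capacity region and capacity-achieving signaling schemes for 1-bit ADC multiple access channels in Rayleigh fading,'' \emph{IEEE Trans. Wireless Commun.}, vol. 19, 2020.
\bibitem{Khalili} A. Khalili, F. Shirani, E. Erkip, and Y. C. Eldar, ``MIMO networks with one-bit ADCs: Receiver design and communication strategies,'' arXiv:2112.02128, 2021.
\bibitem{Poltyrev} G. Sh. Poltyrev, ``Coding in an asynchronous multiple-access channel,'' \emph{Probl. Inf. Transm.}, vol. 19, no. 3, 1983.
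\bibitem{HH} J. Y. N. Hui and P. A. Humblet, ``The capacity region of the totally asynchronous multiple-access channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 31, no. 2, pp. 207--216, 1985.
\bibitem{ZH} W. Zhang and L. Huang, ``On OR many-access channels,'' arXiv:1701.03620, 2017.
\bibitem{FKN} E. Friedgut, G. Kalai, and A. Naor, ``Boolean functions whose Fourier transform is concentrated on the first two levels,'' \emph{Adv. Appl. Math.}, vol. 29, no. 3, pp. 427--437, 2002.
\bibitem{JOW} J. Jendrej, K. Oleszkiewicz, and J. O. Wojtaszczyk, ``On some extensions of the FKN theorem,'' \emph{Theory of Computing}, vol. 11, pp. 445--469, 2015.
\bibitem{RS} A. Rubinstein and M. Safra, ``Boolean functions whose Fourier transform is concentrated on pairwise disjoint subsets of the input,'' arXiv:1512.09045, 2015.
\bibitem{TH} D. N. C. Tse and S. V. Hanly, ``Multiaccess fading channels, Part I: Polymatroid structure, optimal resource allocation and throughput capacities,'' \emph{IEEE Trans. Inf. Theory}, vol. 44, no. 7, pp. 2796--2815, 1998.
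\end{thebibliography}
\end{document}
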